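# How Many Bits Does a Descent Step Cost? Tight Bounds in $\ell_p$ Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent finds an $\varepsilon$-stationary point of a smooth nonconvex function in $O(T)$ steps in any norm, where $T=L\Delta/\varepsilon^2$. If the function is split between two workers, existing compressed methods send $\widetilde O(dT)$ bits in dimension $d$. We show that the true cost depends on the norm. Under $\ell_p$ smoothness with $1\le p\le2$ and dual exponent $q$, problems with separable piecewise linear regularizers, such as $\ell_1$ penalties and boxes that are not too thin, have bit complexity $\widetilde\Theta(d^{\,1-1/q+2/q^2}\,T)$. The exponent equals $1$ at both ends of this range and falls to $7/8$ at $p=4/3$. Without a regularizer, the complexity is $\widetilde\Theta(d^{2/q}T)$ for $4/3\le p\le2$ and at most $\widetilde O(\sqrt d\,T)$ for smaller $p$. For $p\ge2$, and for the spectral norm, $\widetilde\Omega(dT)$ bits are necessary. The lower bounds hold for arbitrary randomized interactive protocols with unlimited local computation.

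## 1 Introduction

Many optimizers are steepest descent in a non-Euclidean norm. Greedy coordinate descent corresponds to $\ell_1$, sign descent to $\ell_\infty$, and the update direction of Muon to the spectral norm. Their iteration bounds have the same form in every norm. Much less is known about how much they must communicate.

### 1.1 Splitting the Objective

We consider
$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+h(x),\qquad f=\tfrac12(f_1+f_2),\qquad h(x)=\sum_{i=1}^d h_i(x_i).$$
Worker $j$ knows the smooth, possibly nonconvex function $f_j$. The convex regularizer $h$ is public. With $1/p+1/q=1$, a point is *$\varepsilon$-stationary* if $\|e\|_q\le\varepsilon$ for some $e\in\nabla f(x)+\partial h(x)$.

### 1.2 Compression: Shorter Messages, More Steps

Error feedback makes it safe to send compressed gradients. For $h=0$, EF21 (Richtárik et al., 2021) and its extension to arbitrary norms (Gruntkowska et al., 2025) converge in $O(T/\alpha)$ steps, where $\alpha$ is the contraction parameter of the compressor. For the usual sparsifiers, the worst-case $\alpha$ is at most of the order of the fraction of coordinates sent. The two effects cancel, and the guarantee remains $\widetilde O(dT)$ bits.

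### 1.3 What the Norm Can Buy

This leads to our question:

> *In which geometries can a stationary point be found with far fewer than $d$ bits per descent step, and how few suffice?*

Our **contributions** are as follows.

1. **A protocol with polynomial savings.** For every $1<p<2$ and $q=p/(p-1)$, a combination of gradient tracking, sampling and stochastic rounding uses $\widetilde O(d^{\,1-1/q+2/q^2}T)$ bits.
2. **Matching lower bounds.** No protocol improves this exponent. We assume nothing about the form of the messages.
3. **A separation caused by public constraints.** For every $p<2$, nonnegativity constraints increase the bit complexity by a polynomial factor.

**Table 1.** Bits divided by $T$, up to logarithmic factors.

| Regularizer | $1\le p<4/3$ | $4/3\le p\le2$ | $2\le p\le\infty$ |
|---|---|---|---|
| Piecewise linear (Assumption 3) | $d^{\,1-1/q+2/q^2}$ | $d^{\,1-1/q+2/q^2}$ | $d$ |
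| None | between $d^{2/q}$ and $\sqrt d$ | $d^{2/q}$ | $d$ |

### 1.4 Outline

Section 2 fixes the model, Section 3 presents the protocol, and Section 4 states the results. The appendix contains related work, all proofs, and the remaining gaps.

## 2 Background

**Protocols.** The workers, Alice and Bob, share random coins and exchange bits in any number of rounds. The output is a function of the transcript and the coins. It must be $\varepsilon$-stationary with probability at least $2/3$. The *bit complexity* of a class is the least worst-case number of bits that achieves this.

**Assumption 1.** For $j=1,2$ and all $x,y$, $\|\nabla f_j(x)-\nabla f_j(y)\|_q\le L\|x-y\|_p$. Also $\|\nabla f_j(0)\|_q\le\varepsilon(dT)^2$, where $T:=L\Delta/\varepsilon^2$.

The second condition ensures that a rounded partial derivative fits in $O(\log dT)$ bits.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

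**Assumption 3.** Each $h_i$ is closed, convex, piecewise linear and finite at $0$. Any two distinct points among $0$, the breakpoints of $h_i$ and the endpoints of its domain are at least $\varepsilon/(Ld^{1/q})$ apart.

Weighted $\ell_1$ penalties and sign constraints always satisfy Assumption 3. Any fixed box containing $0$ satisfies it once $\varepsilon$ is small.

**Notation.** By rescaling, the complexity depends on $L,\Delta,\varepsilon$ only through $T$. The exponent $p$ is fixed, constants $c,C>0$ may depend on it, and $d$ is sufficiently large. Tildes hide powers of $\log(dT)$.

## 3 Track, Sample and Round

Let $1<p\le2$ and normalize $L=\varepsilon=1$. Set
$$\ell=d^{-1/q},\qquad \gamma=\tfrac1{20},\qquad \theta=\frac1{16\log_2(8d)},\qquad a=\theta\,d^{-2/q^2}.$$
A *level* is a power of two in $[\ell/8,1]$. For each $i$, fix a grid on the domain of $h_i$ that contains $0$, the breakpoints and the endpoints, with all gaps in $[\gamma\ell,2\gamma\ell]$. The iterates are public and stay on these grids.

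At a point $x$, the *violation* of a vector $g$ in coordinate $i$ is
$$\nu_i(g):=\operatorname{dist}(-g_i,\partial h_i(x_i))=\max\Big\{0,\ \max_{\varsigma=\pm1}\big(-\varsigma g_i-h_i'(x_i;\varsigma)\big)\Big\}.$$
It is $1$-Lipschitz in $g_i$. When it is positive, the maximizing sign is the *descent direction*. The point is $1$-stationary exactly when $\|\nu(\nabla f(x))\|_q\le1$.

Let $\tilde g$ be the average of the two local gradients, each rounded to accuracy $\ell/100$ per coordinate. *Reading* one coordinate of $\tilde g$ costs $\widetilde O(1)$ bits.

> **Algorithm 1.** Start at $x=0$. Worker $j$ publishes $G_j$ with $\|G_j-\nabla f_j(0)\|_\infty\le a/2$. Write $G=(G_1+G_2)/2$, and repeat:
>
> 1. **Track.** For each $i$ with $|G_{j,i}-\nabla_if_j(x)|>a$, worker $j$ republishes $G_{j,i}$ to accuracy $a/2$.
> 2. **Look up.** If for some level $\lambda$ the set $S=\{i:\nu_i(G)\ge\lambda+a\}$ satisfies $\lambda|S|^{1/q}\ge\theta$, put $\hat k=|S|$ and go to step 4.
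> 3. **Sample.** Let $S_\lambda=\{i:\nu_i(\tilde g)\ge\lambda+\ell/100\}$ and $k_\lambda=\max\{d^{2/q},(2\theta/\lambda)^q\}$. Read each coordinate with probability $\min\{1,Cd^{-2/q}\log dT\}$ and estimate every $|S_\lambda|$. If no estimate reaches $k_\lambda/2$, output $x$. Otherwise let $S$ be such an $S_\lambda$, and let $\hat k$ be twice its estimate.
> 4. **Round.** Put $\delta=\gamma\min\{\ell,\theta\hat k^{-1/p}\}$ and draw public independent uniform $\xi_i\in[0,1]$. Move each $i\in S$ to the next grid point in its descent direction if $\xi_i\le\delta/\mathrm{gap}_i$, where $\mathrm{gap}_i$ is the distance to that point. After step 3, this requires reading only the coordinates with $\xi_i\le\delta/(\gamma\ell)$.

Each component has a separate job.

- **Tracking** finds large violations. As in Gruntkowska et al. (2025), the drift of the local gradients in the dual norm is charged to the progress of the descent steps.
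- **Sampling** handles small violations. They matter only when there are many of them, so the tracker can be much coarser than the target accuracy.
- **Rounding** makes the step sparse. The resulting noise can be large in $\ell_p$, but Lemma 1 shows that only its $\ell_2$ size affects values and gradients.

## 4 Complexity Results

Throughout this section, $d^2\le T\le\exp(d^{c})$ and Assumptions 1 and 2 hold.

### 4.1 Regularized Setting

**Theorem 1.** *Under Assumption 3, the bit complexity is $\widetilde\Theta(d^{\,1-1/q+2/q^2}T)$ for $1\le p\le2$, and $\widetilde\Theta(dT)$ for $2\le p\le\infty$. The lower bounds use only box constraints.*

### 4.2 Unregularized Setting

**Theorem 2.** *Let $h=0$. For $1\le p\le2$, the bit complexity is $\widetilde\Omega(d^{2/q}T)$ and $\widetilde O(d^{\max\{2/q,\,1/2\}}T)$. It is $\widetilde\Theta(dT)$ for $2\le p\le\infty$, and also for the spectral norm on square matrices with $d$ entries, with gradients measured in the nuclear norm.*

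### 4.3 The Price of a Sign Constraint

**Theorem 3.** *For $1\le p<2$, problems in which $h$ only constrains some coordinates to be nonnegative require $\widetilde\Omega(d^{\,p+2/p-2}\,T)$ bits.*

This exponent is at least $2\sqrt2-2>1/2$, and it exceeds $2/q$ by $(2-p)^2/p$. Sign constraints therefore make the problem polynomially harder for every $p<2$. At $p=1$ the cost rises from $\widetilde O(\sqrt d\,T)$ to $\widetilde\Theta(dT)$.

---

# Appendix

## A Related Work

**Compression and geometry.** Mayekar and Tyagi (2020) study gradient quantization for stochastic convex Lipschitz problems in $\ell_p$. They find that about $d$ bits per gradient are needed for $p\le2$, and about $d^{2/p}$ for $p\ge2$. For smooth nonconvex problems with interaction, the savings turn out to lie on the other side of $p=2$.

**Lower bounds.** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bounds for general protocols that grow logarithmically in $1/\varepsilon$. Huang et al. (2022) prove Euclidean nonconvex bounds for a restricted class of algorithms with worst-case compressors. Babichenko et al. (2019) study the communication complexity of discrete local search, and also place the players' data in auxiliary coordinates.

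**Techniques.** Lemma 4 is a version of the corruption lemma of Razborov (1992), proved with the conditioning of Bar-Yossef et al. (2004). Lemma 5 uses the intersection-adding idea of Klauck (2010). Lemma 6 adapts the simulation of Göös, Pitassi and Watson (2017). We count its queries through a direct product bound, which lets one query cost far more than the length of its pointer.

## B Upper Bounds

We normalize $L=\varepsilon=1$.

### B.1 Descent Lemmas

**Lemma 1.** *Let $\phi$ be $1$-smooth in $\ell_p$, where $1<p\le2$. Let $Z$ have independent centered coordinates, and put $V=\mathbb E\|Z\|_2^2$. Then*
$$|\mathbb E\phi(x+Z)-\phi(x)|\le V/2,\qquad \mathbb E\|\nabla\phi(x+Z)-\nabla\phi(x)\|_q\le C\sqrt V.$$

*Proof.* Add the coordinates of $Z$ one at a time. Each linear term has mean zero, and each remainder is at most $Z_i^2/2$ in absolute value. This proves the first bound.

The function $b(x)=\mathbb E\phi(x+Z)-\phi(x)$ is $2$-smooth and satisfies $|b|\le V/2$. One steepest descent step on $b$ then shows $\|\nabla b\|_q^2\le4V$, which bounds the bias of the gradient. The Doob martingale of $\nabla\phi(x+Z)$ has increments of $\ell_q$ norm at most $|Z_i|+\mathbb E|Z_i|$. By Fact 1, its total fluctuation has second moment at most $4(q-1)V$. ∎

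Call an execution of step 4 *valid* if, with $k=|S|$:

- $k\le\hat k\le4k$ and $\lambda k^{1/q}\ge\theta$;
- $F$ has slope at most $-\lambda$ in the chosen direction of every $i\in S$.

Define its *nominal gain* as $P=k\delta\lambda$.

**Lemma 2.** *A valid step $x\to x^+$ satisfies $\mathbb EF(x^+)\le F(x)-P/2$ and $\mathbb E\|\nabla f_j(x^+)-\nabla f_j(x)\|_q\le CP/\theta$.*

*Proof.* The mean displacement has $\ell_p$ norm $W=\delta k^{1/p}\le\gamma\theta$, and $P\ge\theta W$. Since $\lambda\ge\ell/8$, the variance satisfies $V\le2\gamma\ell k\delta\le16\gamma P$. Each $h_i$ is affine between neighboring grid points. Lemma 1 therefore gives an expected decrease of at least
$$P-W^2/2-V/2\ge(1-8.5\gamma)P\ge P/2.$$

If $\delta=\gamma\ell$, then $\|x^+-x\|_p\le2W\le2P/\theta$ always, and smoothness gives the second claim. Otherwise $W\ge\gamma\theta/4$, so $P\ge\gamma\theta^2/4$. Lemma 1 then bounds the expected change of the gradient by $W+C\sqrt P\le CP/\theta$. ∎

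### B.2 Upper Bound in Theorem 1

Let $1<p\le2$ and $\kappa=1-1/q+2/q^2$. We stop Algorithm 1 if it exceeds a budget of $\widetilde O(d^\kappa T)$ bits, so all numbers stay polynomial in $dT$.

By Chernoff and union bounds, with probability at least $0.99$ every execution of step 3 has the following properties. It accepts each level with $|S_\lambda|\ge k_\lambda$, it rejects each level with $|S_\lambda|<k_\lambda/4$, and it returns $\hat k\in[|S|,4|S|]$. We analyze the run up to the first failure of these properties. All steps until then are valid, since $4^{-1/q}\ge1/2$.

**Step I: correctness.** Suppose that $\nu=\nu(\nabla f(x))$ has $\|\nu\|_q>1$. Entries below $\ell/2$ contribute at most $1/4$ to $\|\nu\|_q^q$. Grouping the entries dyadically gives a power of two $\lambda'\in[\ell/4,1]$ for which $k=|\{i:\nu_i\ge\lambda'\}|$ satisfies $\lambda'k^{1/q}\ge4\theta$.

Put $\lambda=\lambda'/2$. If $\lambda'\ge4a$, step 2 succeeds at level $\lambda$. Otherwise $k>(\theta/a)^q=d^{2/q}$, so $|S_\lambda|\ge k\ge k_\lambda$ and step 3 does not stop. Hence any output is $1$-stationary.

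**Step II: tracking.** By Lemma 2 and Assumption 2, $\mathbb E\sum P\le2T$. Between two publications of $G_{j,i}$, the derivative $\nabla_if_j$ changes by at least $a/2$. The expected number of republications by worker $j$ is thus at most
$$\frac2a\,\mathbb E\sum\|\nabla f_j(x^+)-\nabla f_j(x)\|_1\le\frac{Cd^{1/p}\,T}{a\theta}=\widetilde O(d^\kappa T).$$
Every step has $P\ge\gamma\theta\min\{\ell,\theta/4\}$. There are therefore $\widetilde O(d^{1/q}T)$ steps in expectation, and their constant overhead is negligible. So is the initial cost $\widetilde O(d)$.

**Step III: sampling.** After step 3 we have $\hat k\ge d^{2/q}/4$, so
$$\theta\hat k^{-1/p}\le d^{-2/(pq)}\le\ell.$$
Hence $P\ge\gamma\theta^2/4$, and step 3 is executed $\widetilde O(T)$ times in expectation. Each execution reads $\widetilde O(d^{1-2/q})$ coordinates on average. The following step 4 reads $d\delta/(\gamma\ell)\le d^{1+1/q-2/(pq)}=d^\kappa$ more. Markov's inequality completes the proof for $1<p\le2$.

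**Other norms.** In any norm, let the workers publish their gradients to dual-norm accuracy $1/20$, with average $\tilde g$. Move by a minimizer $u$ of $\langle\tilde g,u\rangle+h(x+u)+\|u\|^2$.

If $\|u\|\le1/4$, the optimality condition shows that $x+u$ is $(3\|u\|+1/20)$-stationary. Otherwise $F$ decreases by at least $\|u\|^2/2-\|u\|/20\ge c$. For the norms in Section 4, this costs $\widetilde O(dT)$ bits. ∎

### B.3 Upper Bound in Theorem 2

Only $p\le2$ remains. Put $\bar q=\min\{q,4\}$. If $i$ is drawn with probability $g_i^2/\|g\|_2^2$, then
$$\mathbb Eg_i^2\ge d^{-2/\bar q}\|g\|_{\bar q}^2\ge d^{-2/\bar q}\|g\|_q^2.$$
For $\bar q=2$, this is Cauchy–Schwarz. For $2<\bar q\le4$, Jensen's inequality gives $\mathbb Eg_i^2\ge(\|g\|_{\bar q}^{\bar q}/\|g\|_2^2)^{2/(\bar q-2)}$, and we apply $\|g\|_2^2\le d^{1-2/\bar q}\|g\|_{\bar q}^2$.

At each step, the workers round their gradients to accuracy $d^{-2}$ per coordinate. They apply Fact 2 to the average $\tilde g$, read the sampled coordinate, and set $x_i\leftarrow x_i-\tilde g_i$. This costs $\widetilde O(1)$ bits and decreases $f$ by at least $\tilde g_i^2/4-d^{-4}$.

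The expected decrease is at least $cd^{-2/\bar q}$ at any point that is not $1$-stationary, and $f$ never increases by more than $d^{-4}$. After $Cd^{2/\bar q}T$ steps, a uniformly chosen iterate is therefore $1$-stationary with probability at least $2/3$. All numbers stay polynomial because $\|\nabla f\|_q^2\le2(f-\inf f)$. ∎

## C Lower Bounds

We first build a low-dimensional function whose stationary points reveal the end of a hidden chain. We then make each link of the chain expensive to read. Unmarked norms in this section are Euclidean.

### C.1 A Chain of Keys

**Events.** Fix $H\ge1$ and a power of two $R\ge1$. Traverse the complete $4$-ary tree of height $H$ depth first, and record an *event* whenever a vertex is entered or left. Number the events $1,\dots,K$, where $K=\Theta(4^H)$.

An event $n$ at height $i$ has scale $r_n=R2^i$. For integers $n\notin[1,K]$, put $r_n=R2^H$. Neighboring scales differ by a factor of at most $2$. The scales of the events in a subtree of height $i$ sum to at most $4R4^i$.

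The *heir* $n^+$ of an entry is the exit from the same vertex. The heir of an exit is the exit from the parent, and $K^+=\infty$. Write $m\prec n$ if $n$ is obtained from $m$ by taking heirs one or more times.

**Time profiles.** Partition $\mathbb R$ into consecutive intervals $I_n$ of lengths $r_n$, with $I_1$ starting at $0$. Let $S_n$ be a rescaled copy of a fixed smooth monotone step, rising from $0$ to $1$ across $I_n$, and let $S_\infty=0$. For a constant $\Gamma$ chosen below, define
$$B_1(t)=2\Gamma\int_0^t(1-S_2),\qquad B_n(t)=2\Gamma\int_0^t(S_n-S_{n+1})\quad(2\le n\le K),$$
$$A_n=(1-S_{n^+})\Big(B_n+S_n\sum_{m\prec n}B_m\Big),\qquad b_n=S_{n-1}-S_{n+2}.$$
Since $S_mS_n=S_n$ for $m<n$, the coefficient of each $B_m$ in $\sum_nA_n$ telescopes to $1$. Hence
$$\sum_nA_n'=2\Gamma(1-S_{K+1}).\tag{1}$$
For $n\ge2$, we have $0\le A_n\le CR4^H$ and $|A_n^{(i)}|\le Cr_n^{2-i}$ for $i=0,1,2$. Moreover, $A_n'\le0$ outside $I_n\cup I_{n+1}$, and $A_1'\le0$ to the right of $I_2$. Finally, $b_n=1$ on $I_n\cup I_{n+1}$.

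**Towers.** Event $n$ uses a *tower* of vector variables $u_0,\dots,u_{J_n}$, called *rungs*, where $J_n=\log_2r_n$. Two events share a tower if they have the same height, the same kind (entry or exit), and vertices whose left-to-right indices agree modulo $16$. There are $O(H)$ towers.

The *window* of $n$ is $I_{n-2}\cup\dots\cup I_{n^++3}$. Events that share a tower have disjoint windows, because three complete subtrees lie between the subtrees of their parents.

**The function.** Let $\mathcal K$ be a set of $Q$ unit vectors in dimension $O(\log Q)$ with pairwise distances at least $1$. Choose *keys* $k_2,\dots,k_K\in\mathcal K$. On the tower of $n$, put $\delta_{n,j}=\|2^{-j}u_j-k_n\|$. Event $1$ has a single dummy key, with $\delta_{1,j}\equiv0$.

Fix four smooth, nonnegative, nonincreasing functions on $[0,\infty)$:

- $\varphi=1$ on $[0,0.1]$ and $\varphi=0$ beyond $0.2$;
- $\omega=1$ on $[0,0.2]$ and $\omega=0$ beyond $0.3$;
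- $\bar\omega=1$ on $[0,0.3]$ and $\bar\omega=0$ beyond $0.4$;
- $\sigma$ is constant near $0$, satisfies $\sigma'\le-1$ on $[0.1,3]$, and vanishes beyond $4$.

Let $x$ consist of $t$ and all the towers. Define
$$g_0(x)=\Gamma t-A_1(t)+\tfrac12\sum_{\text{rungs}}(\|u_j\|-2^j)_+^2,$$
$$g=g_0-\sum_{n=2}^K\Big[A_n\varphi(\delta_{n,J_n})+b_n\sum_{j<J_n}2^{j+1}\omega(\delta_{n,j})\sigma(\delta_{n,j+1})\Big]-\sum_{n=1}^Kb_n\,\omega(\delta_{n,J_n})\sum_{\substack{|m-n|\le1\\2\le m\le K}}\sigma(\delta_{m,0}).$$

**Lemma 3.** *For a suitable constant $\Gamma$, every $x$ with $\|\nabla g(x)\|<1$ has $\delta_{K,J_K}<0.2$, and so determines $k_K$.*

*Proof.* At a given $t$, at most one key $k_n$ acts on each tower. The gradient in $u_j$ is then a nonnegative multiple of $u_j-2^jk_n$ plus $(\|u_j\|-2^j)_+u_j/\|u_j\|$. These two vectors have nonnegative inner product, so each has norm below $1$.

The bound on the second vector gives $\delta_{n,j}\le3$. The bound on the first gives:

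$(*)$ *If $-\sigma(\delta_{n,j})$ appears in $g$ with coefficient at least $2^j$, then $\delta_{n,j}<0.1$.*

The terms containing some $b_n$ contribute at most a constant $C_0$ to $|\partial_tg|$. This is because $O(1)$ of them are nonzero, $|b_n'|\le C/r_n$, and the multiplier of $b_n$ is $O(r_n)$. Put $\Gamma=C_0+1$.

Let $t\in I_n$ with $2\le n\le K$. Call $n-1$ and $n$ *active*, and write $\varphi_m=\varphi(\delta_{m,J_m})$. Suppose $\varphi_m>0$ for an active $m$. Then $\omega(\delta_{m,J_m})=1$, so $(*)$ applies to rung $0$ of both active events. It then applies to each higher rung in turn. Thus the two active values $\varphi_m$ are either both $0$ or both $1$.

Inactive events have $A_m'\le0$. If both active values are $0$, then $\partial_tg\ge\Gamma-C_0=1$. If both are $1$, then (1) gives $\partial_tg\le\Gamma-2\Gamma+C_0=-1$. The latter bound also holds to the left of $I_2$.

So $t$ lies to the right of $I_K$, where only $A_K$ can increase. There, $\varphi_K=0$ would give $\partial_tg\ge1$. ∎

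**Nodes and labels.** We write $g=g_0+\sum_v\Phi_{v,z_v}$, where the functions $\Phi_{v,z}$ do not depend on the keys and the *labels* $z_v$ do. There are two types of node.

- A *lock* $v=(n,j,k)$, with $n\ge2$, $j\le J_n$ and $k\in\mathcal K$, has label $\mathbf 1[k=k_n]$. On label $1$, its function is minus the term in square brackets that contains $\omega(\delta_{n,j})$ or $\varphi(\delta_{n,j})$, computed with key $k$. Its scale is $r=2^j$.
- A *link* $v=(n,k)$ has as its label the neighboring keys $(k_{n-1},k_{n+1})$, where these exist, if $k=k_n$. Otherwise its label is $\bot$. Its function is minus the $n$th term of the last sum, computed with $k$ and the keys in the label. Its scale is $r=1$.

Labels are encoded as strings of $O(\log Q)$ bits, and $\Phi_{v,z}=0$ for every other string $z$. Give each node the *gate*
$$\chi_v(x)=(S_{n-2}-S_{n^++3})(t)\;\bar\omega(\|2^{-j}u_j-k\|).$$
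Here $j=J_n$ for links, and the last factor is omitted when $n=1$.

A *class* consists of the nodes with a given type, tower and rung. The construction has three properties:

1. $\chi_v=1$ on the support of every $\Phi_{v,z}$.
2. The gates of one class have disjoint supports.
3. $\|D^i\Phi_{v,z}\|\le Cr^{2-i}$ and $\|D^i\chi_v\|\le Cr^{-i}$ for $i\le2$. For links, moreover, $\|D^i\chi_v\|\le CR^{-i}$.

**Query hardness.** Let the keys be independent and uniform. Suppose an algorithm queries at most $Q/10$ labels, of which at most $K-2$ belong to links. We claim that it finds $k_K$ with probability at most $1/5$.

Call a query, or the output, *lucky* if it names a true key beyond the largest index revealed so far. Until a lucky event occurs, only link queries advance this index, by at most one each. So success requires a lucky event. Each attempt is lucky with conditional probability at most $1/(0.9Q)$, which proves the claim.

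### C.2 Finding Many Intersections

Let Alice and Bob hold bit strings $X$ and $Y$. For a set $\Theta$ of coordinates, let $\mathbb P_\Theta$ be the following product law. On $\Theta$, $X_i=Y_i=1$. Elsewhere, a fair coin $\eta_i$ selects a player. The selected player's bit is uniform, and the other bit is $0$.

**Lemma 4.** *For a rectangle $\mathcal R$ with $\pi=\mathbb P_\Theta(\mathcal R)>0$, at most $C\ln(1/\pi)$ coordinates $i\notin\Theta$ satisfy $\mathbb P_{\Theta\cup\{i\}}(\mathcal R)<0.9\pi$.*

*Proof.* Given $\eta_{-i}$, the players' other bits are independent. So $w_{ab}=\mathbb P(\mathcal R\mid X_i=a,Y_i=b,\eta_{-i})$, with coordinate $i$ set to $(a,b)$, is a product of a function of $a$ and a function of $b$. Put
$$E_i=\sum_{u\in\{10,01\}}\frac{(w_{00}-w_u)^2}{w_{00}+w_u},\qquad \bar w=\frac{2w_{00}+w_{10}+w_{01}}4.$$

Given $\eta$, the selected bits are independent and uniform. After conditioning on $\mathcal R$, their divergences from uniform therefore sum to at most $\ln(1/\mathbb P(\mathcal R\mid\eta))$. By Jensen's inequality, the average of this over $\eta$ given $\mathcal R$ is at most $\ln(1/\pi)$. Pinsker's inequality then gives
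$$\sum_{i\notin\Theta}\mathbb EE_i\le8\pi\ln(1/\pi).$$

If $w_{00}>0$ and both $w_{10}$ and $w_{01}$ are within $1\%$ of it, then $w_{11}=w_{10}w_{01}/w_{00}\ge0.95\bar w$. Otherwise $E_i\ge c\bar w$. Hence $\mathbb P_{\Theta\cup\{i\}}(\mathcal R)\ge0.95\pi-C\,\mathbb EE_i$, and the claim follows. ∎

**Lemma 5.** *Split the coordinates into an even number $m$ of blocks of size $D\ge C$. Let $\Theta$ contain one independent uniform position from each block. Under $\mathbb P_\Theta$, a protocol with $B\le cmD$ bits lets Bob find $\Theta$ with probability at most $2\cdot2^{-m/3}$.*

*Proof.* Bob can announce his guess with $m\lceil\log_2D\rceil$ more bits, which we absorb into $B$. Each transcript is then a rectangle $\mathcal R$ with an output $\Theta_{\mathcal R}$. The rectangles with $\mathbb P_{\Theta_{\mathcal R}}(\mathcal R)<2^{-B-m}$ contribute at most $2^{-m}$ to the success probability.

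For each other rectangle, enlarge $\Theta_{\mathcal R}$ in $m/2$ stages. Each stage adds a second random position in a new random block. There are at least $m(D-1)/2$ choices at each stage. As long as the probability of $\mathcal R$ exceeds $2^{-B-2m}$, Lemma 4 shows that nine tenths of the choices preserve it up to a factor $0.9$. Its expected probability after all stages is thus at least $0.81^{m/2}\,\mathbb P_{\Theta_{\mathcal R}}(\mathcal R)$.

Given the enlarged set, the original $\Theta$ is uniform among $2^{m/2}$ possibilities. When run on the enlarged set, the protocol therefore outputs $\Theta$ with probability at most $2^{-m/2}$. Hence its original success probability is at most $2^{-m}+1.62^{-m/2}$. ∎

### C.3 From Protocols to Queries

Let $V=V_1\sqcup V_2$ be nodes of two types, with labels $z_v\in\{0,1\}^b$. Each node has an independent finite random triple $(X_v,Y_v,w_v)$, whose last component is its *pointer*. Alice receives every $X_v$. Bob receives every $Y_v$, and a table $\tau_v$ that maps pointers to labels. The table is uniform subject to $\tau_v[w_v]=z_v$.

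Let $N$ be a large upper bound on $|V|$, on $2^b$, on the bit budget $B$, and on $\ln(1/\text{smallest atom of }(X,Y,w))$. Put $\lambda=32\log_2N$.

**Lemma 6.** *Suppose that for each type $i$ and any $k\ge K_i$ nodes of that type, no $B$-bit protocol on their $(X_v,Y_v)$ lets Bob guess all $k$ pointers with probability above $2^{-2\lambda k}$. Then for every $B$-bit protocol there is a randomized decision tree that queries fewer than $K_i$ labels of type $i$ and, for every $z$, reproduces the transcript up to total variation $1/10$.*

*Proof.* Fix the public coins, and let the tree sample $Y$. Let $\mu$ be the law of $(X,w)$ given $Y$, and let $\upsilon$ be the uniform law on tables.

A *state* consists of a set $\mathcal A$ of values of $(X,w)$, a set $\mathcal B$ of tables, and a set of *fixed* nodes. It is *dense* if $\mu(w_I=\alpha\mid\mathcal A)\le2^{-\lambda|I|}$ for every $\alpha$ and every nonempty set $I$ of unfixed nodes of one type.

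Each transmitted bit restricts $\mathcal A$ or $\mathcal B$. Whenever the state is not dense, we take the first violating pair $(I,\alpha)$, *ask* whether $w_I=\alpha$, and restrict $\mathcal A$ by the answer. On "yes", we fix $I$, query $z_I$, and restrict $\mathcal B$ to tables with $\tau_v[\alpha_v]=z_v$ for $v\in I$.

The tree samples $(X,w)\sim\mu$ and uses it for Alice's bits and for the answers. It draws each of Bob's bits from $\upsilon(\cdot\mid\mathcal B)$, and aborts if $\mathcal B$ is empty. In the real run, the law of the inputs given the state is $\mu\times\upsilon$ on $\mathcal A\times\mathcal B$, conditioned on
$$\mathcal E=\{\tau_v[w_v]=z_v\text{ for all unfixed }v\}.$$

**Step I: conditioning on $\mathcal E$ barely changes the marginals.** Let the state be dense, with $\upsilon(\mathcal B)\ge2^{-M}$ for $M=N^3$. Take subsets $\mathcal A'$ and $\mathcal B'$ of relative mass at least $1/2$, and expand $\mathbf 1_{\mathcal E}$ in characters.

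Consider a character that involves $k\ge1$ nodes, averaged over $\mathcal A'$. It is a degree-$k$ multilinear polynomial in independent signs determined by the tables. Its coefficients are the probabilities of the pointer values. At least half of the $k$ nodes have one type, so its squared $L_2$ norm is at most $2\cdot2^{-\lambda k/2}$.

By Hölder's inequality and Fact 3, its mean on $\mathcal B'$ is at most $6M^{k/2}2^{-\lambda k/4}$ in absolute value. There are at most $N^{2k}$ such characters. Summing over $k$ shows that $\mathbb P(\mathcal E\mid\mathcal A'\times\mathcal B')$ is within a factor $1\pm N^{-4}$ of a value that does not depend on $\mathcal A'$ or $\mathcal B'$.

Every event or its complement has mass at least $1/2$. Hence both real marginals are within $3N^{-4}$ of those used by the tree.

**Step II: $\mathcal B$ stays large.** Given $(X,Y,w)$, at most $2^{B+1}$ dense states can occur. The real tables have density at most $2^{b|V|}$ with respect to $\upsilon$. So the real run reaches $\upsilon(\mathcal B)<2^{-M}$ with probability at most $2^{B+1+b|V|-M}$.

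Each transition between dense states depends on one side only. We can therefore couple the two runs with total error $O(N^{-3})$.

**Step III: few nodes are fixed.** Consider the first time that the tree has fixed at least $K_i$ nodes of type $i$. We bound the probability that they form a given set $I$ of size $k$.

Sample the triples outside $I$ with public coins. Bob can then follow the simulation from Alice's messages, except for the answers to questions of type $i$. Each "no" to a question of size $j$ multiplies $\mu(\mathcal A)$ by at most $1-2^{-\lambda j}$. Thus at most $2N2^{\lambda j}$ questions of that size are asked.

Specify each "yes" by its size and its rank among the type-$i$ questions of that size. This leaves at most $(4N2^\lambda)^k$ answer patterns, and Bob guesses one at random. If the guess is correct, he learns $w_I$. By hypothesis, the probability of $I$ is at most $(4N2^{-\lambda})^k$.

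The sum over all $I$ is $O(N^{-30})$. The tree may therefore abort before reaching either query limit. ∎

### C.4 Splitting the Chain Between the Workers

Let $1\le p\le2$ and $d\le T\le\exp(d^c)$. Assume that $B\le dT$, since otherwise there is nothing to prove. We will have $K,R\le dT$. We take $Q=(dT)^2$ and $N=(dT)^C$, so $\lambda=O(\log dT)$.

The variable $x$ has dimension $\widetilde O(1)$, and there are at most $J=C\log^2(dT)$ classes. With successively chosen small constants, set
$$\rho=c/\log d,\qquad\beta=c\rho,\qquad\zeta=c\beta/J.$$

Each class receives a new vector variable $y$, called its *register*. It also receives a potential $U(x,y)$ and bump functions $\psi_{v,w}(y)$. The objective is
$$f=\beta g_0(x)+\sum_{\text{classes}}\Big[U(x,y)+\beta\sum_{v,w}\psi_{v,w}(y)\,\Phi_{v,\tau_v[w]}(x)\Big].\tag{2}$$
The inner sum, including its factor $\beta$, is the *decoder*. Each term below is known to one worker. We let $f_j$ be twice the sum of worker $j$'s terms.

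**Plain registers.** The pointer $w_v$ is uniform among $2^{s_0}$ unit vectors in dimension $O(s_0)$ with pairwise distances at least $1$. Alice receives $X_v=w_v$, and $Y_v$ is empty. For a class of scale $r$, put
$$e=y-r\sum_v\chi_v(x)w_v,\qquad U=r^2\Big(\sqrt{1+\|e\|^2/r^2}-1\Big).$$
The radial bump $\psi_{v,w}$ equals $1$ within distance $r/4$ of $rw$, and vanishes beyond $r/3$.

Bob guesses $k$ pointers with probability at most $2^{B-s_0k}$. If $s_0\ge4\lambda$, the hypothesis of Lemma 6 holds with $K_i=\lceil2B/s_0\rceil$.

**Box registers (for links only).** Let $s\ge12\lambda$ be even and let $D\ge C$. Put $\ell_0=s^{-1/2}$ and $\alpha=s^{-1/q}\ge\ell_0$, and require
$$R\ge\max\{s^{1/2-1/q}/\zeta,\ D^{1/q}\}.\tag{3}$$
Constrain $y$ to $[0,\ell_0]^{sD}$. The pointer $w_v\in[D]^s$ is uniform. We view it as a set with one position in each block, and draw $(X_v,Y_v)\sim\mathbb P_{w_v}$.

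Color $[D]^s$ greedily so that words of the same color differ in more than $\rho s$ blocks. This uses at most $(eD/\rho)^{\rho s}\le2^{s/12}$ colors. Bob's input also includes the color of $w_v$.

For $w$ of that color, the radial bump $\psi_{v,w}$ equals $1$ within distance $\sqrt\rho/4$ of $\ell_0\mathbf 1_w$, and vanishes beyond $\sqrt\rho/2$. For other $w$, it is zero.

Let $\Psi$ be smooth and odd, equal to the identity on $[0,R^2]$, with $0\le\Psi'\le1$, $|\Psi|\le2R^2$ and $|\Psi''|\le C/R^2$. Put
$$U=3\alpha\sum_iy_i-2\sum_v\chi_v(x)\big[\Psi(\alpha\langle X_v,y\rangle)+\Psi(\alpha\langle Y_v,y\rangle)\big].$$

The colors of $k$ nodes can be guessed with probability at least $2^{-sk/12}$. If $B\le cksD$, Lemma 5 therefore bounds Bob's chance of finding $k$ pointers by $2\cdot2^{-sk/4}\le2^{-2\lambda k}$. So the hypothesis of Lemma 6 holds with $K_i=\lceil CB/(sD)\rceil$.

**Lemma 7.** *Both local functions are $O(J)$-smooth in $\ell_p$, their gradients at $0$ have norm $\widetilde O(d)$, and $F(0)-\inf F=\widetilde O(R4^H)$. For some $\varepsilon=\widetilde\Omega(1)$, every $\varepsilon$-stationary point has $\|\nabla g(x)\|<1$.*

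*Proof.* **Step I: smoothness and range.** At any point, each class has at most one nonzero gate and at most one nonzero decoder term. By property 3, the decoders and the plain potentials have bounded Euclidean Hessians. This suffices because $\|\cdot\|_2\le\|\cdot\|_p$.

In a box potential, $\|\alpha X_v\|_q$ and $\|\alpha Y_v\|_q$ are at most $D^{1/q}\le R$. As maps from $\ell_p$ to $\ell_q$, its $xx$, $xy$ and $yy$ blocks therefore have norms $O(R^{-2}\cdot R^2)$, $O(R^{-1}\cdot R)$ and $O(R^2\cdot R^{-2})$.

Plain potentials are nonnegative, and box potentials are at least $-\alpha\ell_0s\ge-R$. Each decoder, and also $g_0$, is at least $-CR4^H$. At $0$, only the gate of the first link is nonzero, which gives the bounds there.

Now take $\varepsilon=\zeta/\sqrt{d_0}$, where $d_0$ is the total dimension of $x$ and the plain registers. We will have $d_0=\widetilde O(1)$ when $p<2$. When $p=2$, take $\varepsilon=\zeta$. In both cases, at an $\varepsilon$-stationary point the gradient in these variables has Euclidean norm at most $\zeta$.

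**Step II: plain registers are correct.** We have $\|\nabla_yU\|\ge\min\{\|e\|,r\}/2$, while the decoder's $y$-gradient has norm at most $C\beta r$. Hence $\|e\|\le r/8$.

If some $\Phi_{v,z}(x)\ne0$ in this class, then $\chi_v(x)=1$, and $y$ lies where $\psi_{v,w_v}=1$. So the decoder's $y$-gradient vanishes in any case. It follows that $\|e\|\le2\zeta$ and $\|\nabla_xU\|\le C\zeta$.

**Step III: box registers are correct.** Each partial derivative of the decoder in $y$ is at most $C\beta\ell_0/\rho\le\alpha/2$ in absolute value. Let $v$ be the node with nonzero gate. If there is none, read $w_v$ as the empty set.

Every $i\notin w_v$ has $\partial_{y_i}f\ge\alpha/2$. By stationarity, at most $4\zeta^2s$ of these coordinates are positive, and none are if $q=\infty$. Thus
$$\alpha\|y\|_1\le2s^{1/2-1/q}\le2\zeta R.$$
Both copies of $\Psi$ are therefore in their linear range, and $\|\nabla_xU\|\le C\zeta$.

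If $\chi_v(x)=1$, every $i\in w_v$ has $\partial_{y_i}f\le-\alpha/2$. At most $4\zeta^2s$ of these coordinates are below $\ell_0$. Hence $\|y-\ell_0\mathbf 1_{w_v}\|^2\le8\zeta^2\le\rho/16$, and $\psi_{v,w_v}(y)=1$.

**Step IV: conclusion.** Every decoder reads the true label $\tau_v[w_v]=z_v$. Therefore $\nabla_xf=\beta\nabla g+\sum\nabla_xU$, and $\|\nabla g\|\le(1+CJ)\zeta/\beta<1$. ∎

### C.5 Proofs of the Lower Bounds

Choose the largest $H$ for which the instance has $L\Delta/\varepsilon^2\le T$. By Lemma 7, $K=\widetilde\Omega(T/R)$. By Lemmas 3 and 7, a correct protocol reveals $k_K$. The decision tree from Lemma 6 then finds $k_K$ with probability greater than $1/2$, using $O(B)\le Q/10$ queries. By query hardness, its limit on link queries satisfies
$$K_{\rm link}\ge K-1=\widetilde\Omega(T/R).\tag{4}$$

**Theorem 2.** For $p=2$, take $R=1$ and use plain registers everywhere, with $s_0=\Theta(d/J)$. There are no constraints, and (4) gives $B=\widetilde\Omega(dT)$.

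For $p<2$, these functions are also smooth in $\ell_p$, and $\|\nabla f\|_2\le d^{1/2-1/q}\|\nabla f\|_q$. Applying the Euclidean bound with parameter $Td^{2/q-1}\ge d$ gives $B=\widetilde\Omega(d^{2/q}T)$.

For $p>2$ and for the spectral norm, take $A$ from Fact 4 and replace each Euclidean hard function $f_j$ by $f_j\circ A^\top$. The smoothness constant grows by a factor of at most $4$. If $x$ is $\varepsilon$-stationary for the new problem, then $A^\top x$ is $\varepsilon$-stationary for the old one. Hence $B=\widetilde\Omega(dT)$. ∎

**Theorem 1.** The case $p\ge2$ follows from Theorem 2. For $p<2$, use plain registers with $s_0=\lceil4\lambda\rceil$ for the locks, and box registers for the links. Take
$$s=2\lceil6\lambda d^{2/q}\rceil,\qquad D=\lfloor d/(2Js)\rfloor.$$
The bound $T\le\exp(d^c)$ ensures that $D\ge C$ and that all variables fit in $\mathbb R^d$. Condition (3) holds with $R=\widetilde O(d^{1/q-2/q^2})$.

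The boxes have width $\ell_0=\widetilde\Omega(d^{-1/q})$. So Assumption 3 holds if, before choosing $H$, we decrease $\varepsilon$ by a polylogarithmic factor. Now (4) gives
$$B=\widetilde\Omega(sD\,T/R)=\widetilde\Omega\big(d^{\,1-1/q+2/q^2}\,T\big).\qquad∎$$

**Theorem 3.** Put $\varrho=\alpha\sqrt s=s^{1/2-1/q}\ge1$, and modify the box registers as follows:

- replace the box by $y\ge0$, and add $\|y\|^2/2$ to $U$;
- center the bumps at $\alpha\mathbf 1_w$, and multiply their radii by $\varrho$;
- replace (3) by $R\ge\max\{\varrho^2/\zeta,D^{1/q}\}$.

Then $U\ge-R$, and only Step III of Lemma 7 changes.

The decoder's $i$th partial derivative is now at most $(y_i+\alpha)/10$ in absolute value. So $\partial_{y_i}f\ge0.9(y_i+\alpha)$ outside $w_v$, and $\partial_{y_i}f\ge0.9y_i-1.1\alpha$ on $w_v$. Stationarity forces $|\operatorname{supp}y\cup w_v|\le2s$ and $\|y\|_q\le2$. Therefore $\alpha\|y\|_1\le4\varrho^2\le4\zeta R$. Again $\Psi$ is in its linear range, and $\|\nabla_xU\|\le C\zeta$.

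If $\chi_v(x)=1$, then $f$ is $\tfrac12$-strongly convex in $y$ on that range, with constrained minimizer $y^*=\alpha\mathbf 1_{w_v}$. Hence
$$\tfrac12\|y-y^*\|^2\le\zeta\|y-y^*\|_p\le2\zeta\varrho\|y-y^*\|,$$
so $\psi_{v,w_v}(y)=1$, as required.

Finally, take $s=2\lceil6\lambda d^{p-1}\rceil$ and $D=\lfloor d/(2Js)\rfloor$. Then $R=\widetilde O(d^{(p-1)(2-p)/p})$, and (4) gives $B=\widetilde\Omega(d^{\,p+2/p-2}T)$. ∎

## D Useful Facts

**Fact 1** (Pinelis, 1994). For $2\le q<\infty$, martingale differences $Z_i$ in $\ell_q$ satisfy $\mathbb E\|\sum_iZ_i\|_q^2\le(q-1)\sum_i\mathbb E\|Z_i\|_q^2$.

**Fact 2** (Monemizadeh and Woodruff, 2010). For nonzero $g\in\{-M,\dots,M\}^d$, there is a randomized linear sketch with $\operatorname{polylog}(dM)$ bits that fails with probability at most $1/2$. Otherwise it returns $i$ with probability $(1\pm\frac12)g_i^2/\|g\|_2^2\pm(dM)^{-C}$.

**Fact 3** (Bonami, 1970). A polynomial $P$ of degree $k$ in independent uniform signs satisfies $\|P\|_{L_M}\le(M-1)^{k/2}\|P\|_{L_2}$ for $M\ge2$.

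**Fact 4** (Figiel, Lindenstrauss and Milman, 1977). Let $\|\cdot\|_\star$ be the $\ell_q$ norm on $\mathbb R^d$ with $1\le q\le2$, or the nuclear norm on square matrices with $d$ entries. There is a linear map $A:\mathbb R^{\lfloor cd\rfloor}\to\mathbb R^d$ with $\|g\|_2\le\|Ag\|_\star\le2\|g\|_2$ for all $g$.

## E Limitations

Without a regularizer, the exponent remains open for $p<4/3$. The hard instances in Theorem 1 use boxes nearly as thin as Assumption 3 permits. For sign constraints alone, we only place the exponent between $p+2/p-2$ and $1-1/q+2/q^2$. We do not determine the dependence on the number of workers or on the number of rounds.
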